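# THE PRICE OF UNKNOWN MIXING IN ADAPTIVE DENSITY ESTIMATION, WITH AN APPLICATION TO STOCHASTIC DAMPING HAMILTONIAN SYSTEMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We estimate the marginal density of a stationary sequence in $\mathbb R^d$ when both its smoothness and the $\beta$-mixing coefficients are unknown. The loss is the $\mathbb L^r$-norm, $2\le r\le\infty$. The density is bounded and lies in an anisotropic Nikol'skii ball of known radius and known maximal order. For any collection of pairs (smoothness, bound on the mixing coefficients), we determine, up to a factor of order $(\log n)^3$, all the families of rates in probability that a single estimator can attain. Besides the minimax rate of each class there is exactly one constraint, caused by probability mass that a dependent trajectory may fail to visit. Either unknown alone costs at most a logarithmic factor. Together they can cost a power of $n$, which we compute for geometric mixing and for polynomial mixing of exponent at least one, with an unknown time scale. The obstruction also occurs in stochastic damping Hamiltonian systems. For each large $n$ we construct two oscillators, with coefficients and sampling step depending on $n$, whose usual $\mathbb L^2$ oracle bound is $O(n^{-1/5}\sqrt{\log n})$. On one of them, any given estimator has an error of order at least $n^{-1/10}$ with probability at least $1/3$.

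**Keywords:** adaptive bandwidth selection, $\beta$-mixing, hypoelliptic diffusion, kernel density estimation, minimax lower bounds.

**AMS Subject Classification:** Primary 62G07; Secondary 62C20, 62M05, 60H10.

## 1. INTRODUCTION

A particle with position $X_t$ and velocity $Y_t$ follows a stochastic damping Hamiltonian system when
$$dX_t=Y_t\,dt,\qquad dY_t=\sigma\,dW_t-\big(c(X_t,Y_t)Y_t+D'(X_t)\big)dt. \tag{1}$$
Comte et al. [2017] estimate its stationary density $p$ from $n$ observations at step $\delta$, with or without the velocity. They select the bandwidths $(b_1,b_2)$ of a kernel estimator by the method of Goldenshluger and Lepski [2011]. For complete observations, their penalty is proportional to
$$\frac1{nb_1b_2}\sum_{k=0}^{n-1}\beta(k)\qquad\text{or to}\qquad \frac1{nb_1b_2(1-\rho^\delta)}, \tag{2}$$
where the $\beta(k)$ are the mixing coefficients of the sample and $\rho$ is their geometric rate. They point out that $\rho$ is unknown, and that this difficulty is a general one for dependent data. Can any procedure do as well without this information?

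We answer this question for general stationary sequences. The losses are the $\mathbb L^r$-norms, $2\le r\le\infty$, and the densities belong to bounded anisotropic Nikol'skii balls of known radius and maximal order. Our main result, Theorem 2, gives two conditions on a family of rates indexed by the smoothness and the mixing coefficients. They are necessary, up to a constant, for one estimator to attain the whole family in probability. They are sufficient up to a factor of order $(\log n)^3$. No decay of the coefficients is assumed.

The answer comes from separating two roles of the penalty (2). The first is to bound the fluctuations of the estimator, and these can be measured on the data. The second is to protect against a region of small probability that the process visits rarely and for a long time. A trajectory that misses this region looks like an independent sample from a density with a hole. An estimator that is optimal for independent data must report the hole, and it then fails for the dependent process. Theorem 2 shows that, up to logarithms, this is the only obstruction. Theorem 3 realizes it within model (1), for systems and a step that depend on $n$.

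Adaptive estimators whose tuning involves the mixing coefficients appear in Viennet [1997], Comte and Merlevède [2002] and, more recently, Ammous et al. [2023]. Lerasle [2011] obtains a data-driven penalty by block resampling, under a sufficiently fast polynomial decay. Asin and Johannes [2016] remove the coefficients through an assumption on the joint densities. These positive results impose fixed conditions on the dependence. For model (1) observed continuously, Delattre et al. [2020] and Dexheimer and Strauch [2021] obtain refined rates. The latter remark that mixing constants enter adaptive procedures for the density, though not their procedure for the drift. Lovas and Tukora [2026] study median-of-means density estimators under strong mixing.

The closest phenomenon we know concerns independent data. Liu and Gao [2017] prove that, for pointwise estimation under arbitrary contamination, one cannot adapt to the smoothness and the contamination level together. Our quantity $\omega_n$ is the analogue of their contamination term. Here, however, every observation has exactly the law $p$. We know of no earlier description of the jointly attainable rates under unknown mixing.

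Several of our tools are borrowed. The lag at which $\beta(q)$ meets $q/n$ is familiar from maximal inequalities, see Deb and Mukherjee [2024]. Sequences with long holding times serve as extremal examples in Doukhan et al. [1994]. We also use the stopping argument of Hoffmann-Jørgensen [1974], the metric median of Nemirovsky and Yudin [1983], and the method of Lepski [1990].

Section 2 presents two probabilistic tools. Section 3 defines the estimator and describes the attainable rates. Section 4 returns to model (1), under complete and partial observation. All proofs are in Section 5.

## 2. PROBABILISTIC TOOLS

### 2.1. Mixing profiles and the hidden mass

Let $(Z_i)_{i\in\mathbb Z}$ be strictly stationary in $\mathbb R^d$, with marginal density $p$. We observe $Z_1,\dots,Z_n$, with $n\ge2$. Write $\mathrm{TV}(P,Q)=\sup_E|P(E)-Q(E)|$, and $\mathrm{KL}$ for the Kullback divergence. The coefficient $\beta_Z(k)$ is the TV distance between the law of $((Z_i)_{i\le0},(Z_i)_{i\ge k})$ and the product of its two marginals.

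A *profile* is a nonincreasing sequence $(\beta(k))_{k\ge0}$ in $[0,1]$ with $\beta(0)=1$. We say that $Z$ *has profile* $\beta$ if $\beta_Z(k)\le\beta(k)$ for all $k\ge1$. An independent sequence has every profile.

We use the coupling lemma of Berbee [1979] in the following form. Blocks of observations separated by lags of at least $q$ can be replaced by independent blocks with the same laws, each block being changed with probability at most $\beta(q)$.

**Definition 1.** *The hidden mass of a profile $\beta$ at sample size $n$ is*
$$\varepsilon_n=\varepsilon_n(\beta)=q_n/n,\qquad\text{where}\quad q_n=\min\{q\ge1:\ \beta(q)\le q/n\}. \tag{3}$$

We also put $\varepsilon_n^*=\varepsilon_n\log(e/\varepsilon_n)$. The definition gives
$$\frac1n\le\varepsilon_n\le1,\qquad \beta(q_n)\le\varepsilon_n\le2\beta(q_n-1),\qquad \varepsilon_m\le\frac nm\,\varepsilon_n\quad(m\le n). \tag{4}$$

### 2.2. What a trajectory can and cannot reveal

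If two independent trajectories usually give close averages, then these averages are close to their mean, up to the hidden mass.

**Proposition 1.** *Let $Z$ have profile $\beta$. Let $F$ be a measurable map into a separable Banach space, with $\|F\|\le B$. Put $S=m^{-1}\sum_{i=1}^mF(Z_i)$, and let $S'$ be an independent copy of $S$. If $\mathbb P(\|S-S'\|>Q)\le1/32$, then*
$$\mathbb E\|S-\mathbb ES\|\le 8Q+2^{11}B\,\varepsilon_m^*.$$

Conversely, a mass of order $\varepsilon_n$ can stay unseen. To see this, take $q=q_n$ and $w=\varepsilon_n/16$ in the next statement.

**Proposition 2.** *Let $f,g$ be densities, $0<w\le1/2$ and $1\le q\le n$. There is a stationary sequence with marginal density $(1-w)f+wg$, such that $\beta_Z(k)\le2w$ for $1\le k<q$ and $\beta_Z(k)=0$ for $k\ge q$. For fixed $f,w,q$, the laws $P_g$ of $(Z_1,\dots,Z_n)$ satisfy*
$$\mathrm{TV}(P_g,f^{\otimes n})\le\frac{4nw}q,\qquad \mathrm{KL}(P_g,P_{g'})\le\frac{4nw}q\,\mathrm{KL}(g,g').$$

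## 3. ESTIMATION OF THE DENSITY UNDER UNKNOWN MIXING

### 3.1. The estimator

Fix a real Schwartz function $K$ whose Fourier transform equals $1$ on $[-1,1]^d$ and vanishes outside $[-2,2]^d$. For $b\in(0,1]^d$, put
$$|b|=b_1\cdots b_d,\qquad K_b(z)=|b|^{-1}K(z_1/b_1,\dots,z_d/b_d),\qquad p_b=K_b*p.$$
Fix $r\in[2,\infty]$. For $0<t\le1$, define
$$\|f\|_{(t)}=\inf\big\{\|f_1\|_r+t^{1-r}\|f_2\|_1:\ f=f_1+f_2\big\} \tag{5}$$
if $r<\infty$, and $\|f\|_{(t)}=\|f\|_\infty$ if $r=\infty$. This norm gives little weight to narrow spikes, which matters when the smoothness is low. In Sections 3.1 and 3.2, $\|\cdot\|$ is either $\|\cdot\|_r$ or one of the norms $\|\cdot\|_{(t)}$. Each is translation invariant and satisfies $\|K_b*f\|\le\|K\|_1\|f\|$.

Let $J\le n/4$ be a multiple of $64$, and put $m=\lfloor n/(4J)\rfloor$. We compute kernel estimators on $2J$ separated windows:
$$\tilde p_{b,j}=\frac1m\sum_{i=2(j-1)m+1}^{(2j-1)m}K_b(\cdot-Z_i),\qquad j=1,\dots,2J.$$
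Let $\hat p_b$ be the one that is the centre of the smallest closed ball containing at least $J+1$ of them. Let $R_b$ be the $(J/64)$-th largest of the $J$ distances $\|\tilde p_{b,2j-1}-\tilde p_{b,2j}\|$.

Given a finite set $\mathcal B$ of bandwidths and an allowance $\eta\ge0$ for the hidden mass, set
$$V(b)=2^{22}\big(R_b+\eta\|K_b\|\big),\qquad A(b)=\max_{b'\in\mathcal B}\big(\|K_{b'}*\hat p_b-\hat p_{b'}\|-V(b')\big)_+ . \tag{6}$$
The estimator is $\hat p_{\hat b}$, where $\hat b$ minimizes $A+V$ over $\mathcal B$. The numerical constants are chosen to keep the proofs short and are not meant for practical use.

### 3.2. Oracle inequality

Let $\mu_b=\mathbb E\|\tilde p_{b,1}-p_b\|$. This is the true stochastic error on one window.

**Theorem 1.** *Let $Z$ be any stationary sequence with marginal density $p$ and profile $\beta$. With probability at least $1-2\,\mathrm{card}(\mathcal B)e^{-J/2^{16}}-512\beta(m)$, for all $\eta\ge0$,*
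$$\|\hat p_{\hat b}-p\|\le C\min_{b\in\mathcal B}\big\{\|p_b-p\|+\mu_b+\eta\|K_b\|\big\}+C(\varepsilon_m^*-\eta)_+\max_{b\in\mathcal B}\|K_b\|, \tag{7}$$
*where $C$ depends only on $\|K\|_1$. The bound holds for $N$ norms simultaneously if $\mathrm{card}(\mathcal B)$ is multiplied by $N$ in the probability.*

Thus no bound on the variance is needed. The only information on the dependence that the procedure uses is $\eta$.

From now on, $\mathcal B_n$ is the set of $b\in\{1,\frac12,\frac14,\dots\}^d$ with $|b|\ge1/n$. We take for $J$ the smallest multiple of $64$ such that
$$2(1+\log_2n)^{d+1}e^{-J/2^{16}}\le1/n .$$
Then $J\asymp\log n$, and $n/m\le8J$ whenever $n\ge4J$.

### 3.3. Rates of convergence

Fix $L>0$ and an integer $\ell\ge1$. Let $\Delta^\ell_{j,h}$ be the difference operator of order $\ell$ and step $h$ in the $j$-th variable.

**Definition 2.** *For $a\in(0,\ell]^d$, $\mathcal N(a)$ is the set of densities $p$ with $\|p\|_\infty\le L$ and*
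$$|p|_a:=\max_j\sup_{h\ne0}|h|^{-a_j}\|\Delta_{j,h}^\ell p\|_r\le L.$$
*The class $\mathcal P(a,\beta)$ consists of the stationary sequences with marginal density in $\mathcal N(a)$ and profile $\beta$.*

When all $a_j<\ell$, the set $\mathcal N(a)$ is a usual Nikol'skii ball, and a Hölder–Zygmund ball if $r=\infty$. Unless stated otherwise, constants $C$ depend only on $d,r,\ell,L$ and $K$. Put
$$s=s(a)=\Big(\sum_{j=1}^d\frac1{a_j}\Big)^{-1},\qquad \zeta=\zeta(a)=\min\Big\{r,\ 1+\frac{1-1/r}{s}\Big\}.$$
Two rates enter the result. The first is
$$\varphi_n(a,\beta)=\max_{0\le k<n}\ \min\Big\{\Big(\frac{k+1}n\beta(k)^{2/r}\Big)^{\frac s{2s+1}},\ \Big(\frac{k+1}n\beta(k)\Big)^{\frac s{2s+2-2/r}},\ \beta(k)^{1/\zeta}\Big\}. \tag{8}$$
The term $k=0$ is $n^{-s/(2s+1)}$, the rate for independent data. The second rate is the change in a density of $\mathcal N(a)$ that a mass $\varepsilon_n$ can produce:
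$$\omega_n(a,\beta)=\varepsilon_n(\beta)^{1/\zeta(a)}. \tag{9}$$

**Proposition 3.** *We have $\omega_n(a,\beta)\le2\varphi_n(a,\beta)$. Moreover, let $n\ge4J$, $Z\in\mathcal P(a,\beta)$ and $\varphi_n(a,\beta)\le t\le1$. Let $b_j$ be the power of two in $[t^{1/a_j},2t^{1/a_j})$. Then $b\in\mathcal B_n$ and*
$$\|p_b-p\|_{(t)}\le Ct,\qquad \mathbb E\|\tilde p_{b,1}-p_b\|_{(t)}\le C(\log n)^3t,\qquad \|K_b\|_{(t)}\le Ct^{1-\zeta}.$$

### 3.4. The attainable adaptive rates

Let $\mathcal I$ be any set of pairs $(a,\beta)$. It may depend on $n$.

**Definition 3.** *A function $\psi:\mathcal I\to(0,\infty)$ is attainable if there is one estimator $\hat p$ such that $\mathbb P(\|\hat p-p\|_r>\psi(a,\beta))\le1/4$ for every $(a,\beta)\in\mathcal I$ and every $Z\in\mathcal P(a,\beta)$.*

Consider the following conditions, required for all $(a,\beta)$ and $(a',\beta')$ in $\mathcal I$:
$$\psi(a,\beta)\ge\varphi_n(a,\beta), \tag{A}$$
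$$\max\{\psi(a,\beta),\psi(a',\beta')\}\ge\omega_n(a,\beta'). \tag{B}$$
Condition (B) combines the smoothness of one class with the profile of the other.

**Theorem 2.** *There is a constant $C$, independent of $n$, $\mathcal I$ and $\psi$, with the following properties.*

*(i) If $\psi$ is attainable, then $C\psi$ satisfies* (A) *and* (B).

*(ii) If $\psi$ satisfies* (A) *and* (B), *then $C(\log n)^3\psi$ is attainable. On each $\mathcal P(a,\beta)$ with $(a,\beta)\in\mathcal I$, the same estimator satisfies*
$$\mathbb E\|\hat p-p\|_r^2\le C(\log n)^6\psi(a,\beta)^2+C\beta\big(\lfloor n/(C\log n)\rfloor\big).$$

When $\mathcal I$ has one element, the theorem says that $\varphi_n$ is the minimax rate, up to a logarithmic factor. In general, let $\Pi_n$ be the infimum of the $\Pi\ge1$ such that $\Pi\varphi_n$ is attainable. This is the price of adaptation. Within a factor $C(\log n)^3$, it equals
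$$1\vee\sup_{(a,\beta),(a',\beta')\in\mathcal I}\ \frac{\omega_n(a,\beta')}{\varphi_n(a,\beta)\vee\varphi_n(a',\beta')}. \tag{10}$$
If the smoothness is known, or if the profile is known, then (10) is at most $2$ by Proposition 3.

We now let both vary. For $1\le\tau\le n$, put
$$\beta_{\theta,\tau}(k)=(1+k/\tau)^{-\theta}\quad(\theta<\infty),\qquad \beta_{\infty,\tau}(k)=e^{-k/\tau},$$
and define
$$e_1(s)=\frac s{2s+1+(1\wedge rs)(1/\theta-2/r)_+},\qquad e_2(s)=\frac1{1+1/\theta}\max\Big\{\frac1r,\frac s{s+1-1/r}\Big\}.$$

**Corollary 1.** *Fix $\theta\in[1,\infty]$ and a finite set $\mathcal A\subset(0,\ell]^d$. Let $s_-$ and $s_+$ be the extreme values of $s(a)$ on $\mathcal A$, and let $\mathcal I=\mathcal A\times\{\beta_{\theta,\tau}:1\le\tau\le n\}$. Up to powers of $\log n$ and constants that may also depend on $\theta$ and $\mathcal A$,*
$$\varphi_n(a,\beta_{\theta,\tau})=(n/\tau)^{-e_1(s)},\qquad \Pi_n=\max_{a\in\mathcal A}\ n^{\,e_1(s)\,(1-e_2(s)/e_1(s_+))_+},$$
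*where $s=s(a)$. In particular, the price is at most a power of $\log n$ if and only if $e_2(s_-)\ge e_1(s_+)$.*

For $r=2$ and geometric mixing we have $e_2\ge1/2>e_1$, so the price is at most logarithmic. This is the setting of Comte et al. [2017], and it is exceptional. For every other pair $(r,\theta)$, a wide enough range of smoothness has a polynomial price, since $e_1(s)\to1/2$ as $s\to\infty$. For instance, in sup-norm and under geometric mixing, the price is polynomial exactly when $1/s_->1+1/s_+$.

The first penalty in (2) suggests that summable coefficients should suffice for adaptation in $\mathbb L^2$. This is false when the sum is unknown, even if the constants may depend on it.

**Corollary 2.** *Let $r=2$ and $s=s(a)\ge1/2$. Suppose that estimators $\hat p_n$ satisfy $\mathbb P(\|\hat p_n-p\|_2>C_0n^{-s/(2s+1)})\le1/4$ for independent samples from every $p\in\mathcal N(a)$. Then there are a Gaussian density $p_0$ and a constant $T$ with the following property. For every $n\ge T$, some stationary sequence with marginal $p_0$ and $\sum_{k\ge1}\beta_Z(k)\le T$ has*
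$$\mathbb P\big(\|\hat p_n-p_0\|_2>n^{-s/(2s+1)}\big)\ge1/2 .$$

We do not determine the exact logarithmic factors, and we do not treat $r<2$.

## 4. THE CASE OF DAMPING HAMILTONIAN SYSTEMS

In this section $Z_i=(X_{i\delta},Y_{i\delta})$ for a stationary solution of (1), and $\beta(k)=\beta_Z(k)$ for $k\ge1$.

### 4.1. A penalty without mixing constants

**Corollary 3.** *Assume that $\beta(k)\le C_0\rho^{k\delta}$ with $\rho<1$, that $\delta\le1\le n\delta$, and that $n\ge4J$. Use (6) with the $\mathbb L^2$-norm, $\eta=0$ and $\mathcal B=\{b\in\mathcal B_n:|b|\ge1/(n\delta)\}$. With probability at least $1-1/n-512\beta(m-1)$,*
$$\|\hat p_{\hat b}-p\|_2^2\le C\min_{b\in\mathcal B}\Big\{\|p_b-p\|_2^2+\frac{\log n}{nb_1b_2}\sum_{k<n}\beta(k)\Big\}+C'\frac{(\log n)^6}{n\delta},$$
*where $C'$ also depends on $C_0$ and $\rho$.*

*Under partial observation, replace $Y_{i\delta}$ by $\bar Y_{i\delta}=(X_{(i+1)\delta}-X_{i\delta})/\delta$. Add $\Delta\|\partial_yK_b\|_2$ to $V(b)$, where $\Delta$ is a known bound on $\mathbb E|\bar Y_0-Y_0|$. The same inequality then holds with the extra term $\Delta^2/(b_1b_2^3)$ inside the minimum.*

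For $\Delta$ of order $\sqrt\delta$, these are the two oracle bounds of Comte et al. [2017], in probability and with extra logarithms. The estimator no longer uses $\rho$, but the remainder still depends on the system. We now show that some such dependence cannot be avoided.

### 4.2. A lower bound inside the model

The two penalties in (2) correspond to the mixing times
$$\tau_1=\sum_{k=0}^{n-1}\beta(k),\qquad \tau_2=\inf\{\tau\ge1:\ \beta(k)\le(1-1/\tau)^k\text{ for }1\le k<n\},$$
and to the benchmarks
$$\mathcal O_r(\tau)=\min_{b\in\mathcal B_n}\Big\{\|p_b-p\|_r+\Big(\frac\tau{nb_1b_2}\Big)^{1/2}\Big\}. \tag{11}$$
We consider two cases:

- **Case 1:** $r=2$ and $\tau=\tau_1$. We put $\nu_1=1/5$ and $\nu_2=1/10$.
- **Case 2:** $2<r<\infty$ and $\tau=\tau_2$. We put $\nu_1=1/(2r)$ and $\nu_2=1/r^2$.

In both cases $\nu_2<\nu_1$. Constants in this subsection depend only on $r$ and $K$. When $\tau$ is given, the benchmark can be reached.

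**Proposition 4.** *In either case, suppose that $n\ge4J$, $p\le1$ and $\mathcal O_r(\tau)\le(\log n)^{-1/2}$. Use (6) with the $\mathbb L^r$-norm and $\mathcal B=\mathcal B_n$. For a suitable $\eta$ depending only on $n$ and $\tau$, with probability at least $1-1/n-512\beta(m)$,*
$$\|\hat p_{\hat b}-p\|_r\le C(\log n)^3\,\mathcal O_r(\tau).$$

**Theorem 3.** *Consider either case, and let $n$ be large enough. There exist a step $\delta$ and two stationary systems (1), all depending on $n$, with the following properties.*

*(a) Both have potential $D(x)=x^2/2$ and a stationary density bounded by $1$. Their damping coefficients are smooth, bounded, and equal to a positive constant outside a disc.*

*(b) Both satisfy $\mathcal O_r(\tau)\le Cn^{-\nu_1}\sqrt{\log n}$.*

*(c) For every estimator $\hat p$ based on $Z_1,\dots,Z_n$, one of the two systems has*
$$\mathbb P\big(\|\hat p-p\|_r\ge C^{-1}n^{-\nu_2}\big)\ge1/3 .$$

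These systems satisfy the assumptions of Comte et al. [2017], and (c) applies in particular to estimators based on the positions alone. There is no conflict with their theorems, whose penalty contains $\tau_1$ and whose constants depend on the system.

**Remark.** The step $\delta$ in our construction is large. In Case 1 this is only a choice of units. The process $(X_{\kappa t}/\kappa,Y_{\kappa t})$ solves (1) with potential $\kappa^2x^2/2$, and the step becomes $\delta/\kappa$. Once $b_1$ is divided by $\kappa$, the loss and the benchmark are both multiplied by $\sqrt\kappa$.

## 5. PROOFS

### 5.1. Proof of Proposition 1

Let $Z'$ be an independent copy of $Z$, and put $\xi_i=(F(Z_i)-F(Z_i'))/(2B)$. This sequence is stationary, is bounded by $1$, and has the same law as its negative. Its mixing coefficients are at most $2\beta(k)$. Put
$$q=q_m,\qquad T_k=\xi_1+\dots+\xi_k,\qquad G(x)=\mathbb P\big(\max_{k\le m}\|T_k\|>x\big).$$

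Fix $x>0$ and an integer $g\ge q$. Let $\nu$ be the first $k\le m$ with $\|T_k\|>x$, and let $\nu=\infty$ if there is none. For $l\ge1$, define
$$E_l=\{(l-1)g<\nu\le lg\},\qquad k_l=m\wedge(l+1)g,\qquad U_l=\max_{k_l\le k\le m}\|T_k-T_{k_l}\| .$$
The increments after $k_l$ can be treated as independent of $(\xi_i)_{i\le lg}$, with an error of at most $2\beta(g)$ in any probability. There is no error when $k_l=m$. The sum of these errors over $l$ is at most $2(m/g)\beta(g)\le2q/g$.

On $E_l$ we have $\max_{k\le m}\|T_k\|\le x+2g+U_l$. By stationarity, $\mathbb P(U_l>x)\le G(x)$. Summing over $l$ gives
$$G(2x+2g)\le G(x)^2+2q/g. \tag{12}$$
On $E_l$ we also have $\|T_m\|\ge\|T_\nu+(T_m-T_{k_l})\|-2g$. A symmetric random vector $U$ satisfies $\mathbb P(\|y+U\|\ge\|y\|)\ge1/2$ for every fixed $y$. Hence
$$\mathbb P(\|T_m\|>x-2g)\ge G(x)/2-2q/g. \tag{13}$$

Take $g=64q$ and $x=x_0:=mQ/(2B)+128q$ in (13). The hypothesis gives $G(x_0)\le1/8$. For $x\ge x_0$, inequality (12) with $g=\lfloor x\rfloor$ then gives
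$$G(4x)\le G(x)/8+4q/x .$$
The function $G$ vanishes on $[m,\infty)$. Therefore $I=\int_0^\infty G$ satisfies
$$I\le4x_0+4\int_{x_0}^{x_0\vee m}G(4x)\,dx\le4x_0+I/2+16q\log(m/q).$$
By Jensen's inequality,
$$\mathbb E\|S-\mathbb ES\|\le\mathbb E\|S-S'\|\le\frac{2BI}m\le8Q+2B\varepsilon_m\big(1024+32\log(1/\varepsilon_m)\big).\qquad\square$$

### 5.2. Proof of Proposition 2

Take three independent i.i.d. sequences: $(N_j)$, Bernoulli with parameter $1-(1-w)^{1/q}\le2w/q$; $(U_j)$, with density $g$; and $(U_j')$, with density $f$. Call $j$ *marked* if $N_j=1$. If $(i-q,i]$ contains a marked index, let $Z_i=U_j$, where $j$ is the last such index. Otherwise let $Z_i=U_i'$.

This sequence is stationary with marginal density $(1-w)f+wg$, and $\beta_Z(k)=0$ for $k\ge q$. Now erase all marks at indices $j\le0$. This makes $(Z_i)_{i\ge1}$ independent of the past, and changes it with probability at most $w$. Hence $\beta_Z(k)\le2w$ for $k\ge1$.

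The sample involves only the marks in $[2-q,n]$, whose expected number is at most $4nw/q$. If there are none, it equals $(U_1',\dots,U_n')$. This proves the TV bound. The sample is a function of these marks, of the $U_i'$, and of the $U_j$ at these marked indices. The KL bound follows by the data processing inequality. $\square$

### 5.3. Proof of Theorem 1

• **The penalty.** Couple the $2J$ windows with independent ones. By Markov's inequality, at most $J/256$ windows are changed, except with probability at most $512\beta(m)$. This event depends neither on $b$ nor on the norm.

Let $S,S'$ be independent copies of $\tilde p_{b,1}$. Let $Q_b$ be the smallest $Q$ with $\mathbb P(\|S-S'\|>Q)\le1/32$. Then
$$\mathbb P(\|S-S'\|\ge Q_b)\ge1/32,\qquad \mathbb P(\|S-p_b\|>512\mu_b)\le1/512 .$$
By Hoeffding's inequality, except with probability at most $2e^{-J/2^{16}}$, the independent windows have two properties:

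- at least $3J/128$ of the $J$ pair distances are at least $Q_b$;
- at most $J/128$ of the $2J$ estimators are farther than $512\mu_b$ from $p_b$.

We work on the intersection of all these events. At least $J/64$ of the original pair distances are then at least $Q_b$. Fewer than $J/64$ of the original estimators are farther than $512\mu_b$ from $p_b$. Hence
$$Q_b\le R_b\le1024\mu_b .$$
The ball that defines $\hat p_b$ has radius at most $1024\mu_b$, and it contains an estimator within $512\mu_b$ of $p_b$. So $\|\hat p_b-p_b\|\le1536\mu_b$.

Apply Proposition 1 to $F(z)=K_b(\cdot-z)$, which takes values in a separable space. It gives $\mu_b\le8R_b+2^{11}\varepsilon_m^*\|K_b\|$. Therefore, for every $b\in\mathcal B$,
$$\|\hat p_b-p_b\|\le V(b)+\varrho,\qquad\text{where}\quad\varrho=2^{22}(\varepsilon_m^*-\eta)_+\max_{b'\in\mathcal B}\|K_{b'}\|. \tag{14}$$

• **The selection.** This step uses only (14). We have
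$$K_{b'}*\hat p_b-\hat p_{b'}=K_{b'}*(\hat p_b-p)+(p_{b'}-\hat p_{b'}),$$
so $A(b)\le\|K\|_1\|\hat p_b-p\|+\varrho$. Since $K_{\hat b}*p_b=K_b*p_{\hat b}$,
$$\begin{aligned}\|\hat p_{\hat b}-\hat p_b\|&\le\|\hat p_{\hat b}-K_{\hat b}*\hat p_b\|+\|K_{\hat b}*\hat p_b-K_b*\hat p_{\hat b}\|+\|K_b*\hat p_{\hat b}-\hat p_b\|\\ &\le A(b)+V(\hat b)+\|K\|_1\big(V(b)+V(\hat b)+2\varrho\big)+A(\hat b)+V(b).\end{aligned}$$
The definition of $\hat b$ now gives, for all $b\in\mathcal B$,
$$\|\hat p_{\hat b}-p\|\le C\big(\|p_b-p\|+V(b)+\varrho\big). \tag{15}$$
Finally, $V(b)\le C(\mu_b+\eta\|K_b\|)$ because $R_b\le1024\mu_b$. $\square$

### 5.4. Proof of Proposition 3

• **Preliminaries.** For $0<t\le1$, put $u=t^{1/s}$ and $w_k=\beta(k)(\beta(k)\vee u)^{2/r-1}$. Then $t$ is at most the $k$-th minimum in (8) if and only if
$$t\,(\beta(k)\vee u)^{1-1/r}\le\beta(k)\qquad\text{and}\qquad t^2\le\frac{k+1}{nu}\,w_k. \tag{16}$$
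The first inequality is equivalent to $t^\zeta\le\beta(k)$.

For $k=q_n-1$, both $\beta(k)$ and $(k+1)/n$ are at least $\varepsilon_n/2$. Replace them both by $\varepsilon_n/2$, which can only lower the minimum. The second inequality in (16) then follows from the square of the first. Hence $\varphi_n\ge(\varepsilon_n/2)^{1/\zeta}\ge\omega_n/2$.

Now let $t$ and $b$ be as in the statement. Since $t\ge n^{-s/(2s+1)}$, we have $|b|\ge u\ge1/n$, so $b\in\mathcal B_n$. Also $\|K_b\|_r\le Cu^{1/r-1}$ and $\|K_b\|_1\le C$. These give $\|K_b\|_{(t)}\le Ct^{1-\zeta}$.

• **Bias.** We use the classical Jackson argument. Let $H$ be a Schwartz function on $\mathbb R$ with integral $1$ and spectrum in $[-1,1]$. Define
$$\mathcal J_jf=f-(-1)^\ell\int\Delta^\ell_{j,b_jh}f\,H(h)\,dh .$$
These operators commute and are uniformly bounded on $\mathbb L^r$. Moreover $\|p-\mathcal J_jp\|_r\le Cb_j^{a_j}\le Ct$. The function $\mathcal J_1\cdots\mathcal J_dp$ is therefore within $Ct$ of $p$. Its spectrum lies in $\prod_j[-1/b_j,1/b_j]$, so convolution by $K_b$ leaves it unchanged. Thus $\|p_b-p\|_{(t)}\le\|p_b-p\|_r\le Ct$.

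• **Blocks.** Let $q$ be the smallest integer in $[1,n)$ with $\beta(q)\le t^\zeta$, and let $q=n$ if there is none. We claim that for all $k<q$,
$$\frac{k+1}{nu}\,w_k\le t^2,\qquad \frac q{nu}\le\frac{\beta(k)}{\beta(k)\vee u}. \tag{17}$$
If $t=1$, then $q=1$ and the claim is clear. If $t<1$, the first inequality in (16) is strict for $k<q$. The second cannot be strict as well, because $t\ge\varphi_n$. This proves the first part of (17). At $k=q-1$, combining it with the square of the first inequality in (16) gives the second part. That part extends to smaller $k$ by monotonicity.

Put $\xi_i(x)=K_b(x-Z_i)-p_b(x)$, so that $|\xi_i|\le C/u$. Cut $\{1,\dots,m\}$ into consecutive blocks $I_l$ of length $q$, the last one possibly shorter. Replace the odd blocks by independent copies, and do the same for the even blocks. If $q=n$, no replacement is needed. Otherwise the expected change in $\|\sum_i\xi_i\|_{(t)}$ is at most
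$$2m\beta(q)\|K_b\|_{(t)}\le Cmt .$$
It remains to bound $T=\sum_lT_l$, where the $T_l$ are the independent block sums of one parity.

• **Moments.** Let $\bar r=r$ if $r<\infty$, and $\bar r=2\vee\log n$ otherwise. The constants below do not depend on $\bar r$. Rosenthal's inequality [Johnson et al., 1985] states that, for each $x$,
$$\big(\mathbb E|T(x)|^{\bar r}\big)^{1/\bar r}\le C\bar r\Big[\Big(\sum_l\mathbb ET_l(x)^2\Big)^{1/2}+\Big(\sum_l\mathbb E|T_l(x)|^{\bar r}\Big)^{1/\bar r}\Big].$$
Taking $\mathbb L^{\bar r}$-norms in $x$ gives $\mathbb E\|T\|_{\bar r}\le C\bar r(A_1+A_2)^{1/2}$, where
$$A_1=\Big\|\sum_l\mathbb ET_l^2\Big\|_{\bar r/2},\qquad A_2=\Big(\sum_l\mathbb E\|T_l\|_{\bar r}^{\bar r}\Big)^{2/\bar r}.$$

Write $\mathbb E_0$ for conditional expectation given $(Z_i)_{i\le0}$, and put $h_k(x)=\mathbb E|\mathbb E_0\xi_k(x)|$. Let $\Gamma_k$ be the conditional law of $Z_k$ minus its unconditional law. The measure $\mathbb E|\Gamma_k|$ has mass at most $2\beta(k)$ and density at most $2L$. Since $h_k\le|K_b|*\mathbb E|\Gamma_k|$,
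$$\|h_k\|_1\le C\beta(k),\qquad \|h_k\|_\infty\le C\frac{\beta(k)}{\beta(k)\vee u}.$$
Interpolation gives $\|h_k\|_{\bar r/2}\le C\beta(k)(\beta(k)\vee u)^{2/\bar r-1}\le Cw_k$. We bound $A_1$ by means of $|\mathrm{Cov}(\xi_0(x),\xi_k(x))|\le Ch_k(x)/u$.

For $A_2$ we use the Marcinkiewicz–Zygmund inequality of Dedecker and Doukhan [2003, Proposition 4]. For our bounded, centred, stationary sequence it reads
$$\big(\mathbb E|T_l(x)|^{\bar r}\big)^{2/\bar r}\le2\bar r\,|I_l|\sum_{k<|I_l|}\big(\mathbb E|\xi_0(x)\,\mathbb E_0\xi_k(x)|^{\bar r/2}\big)^{2/\bar r}.$$
The expectation on the right is at most $(C/u)^{\bar r-1}h_k(x)$. Take $\mathbb L^{\bar r/2}$-norms in $x$, and use $\sum_l|I_l|^{\bar r/2}\le nq^{\bar r/2-1}$. We obtain
$$A_1\le C\frac nu\sum_{k<q\wedge m}w_k,\qquad A_2\le C\bar r\,\frac nu\Big(\frac q{nu}\Big)^{1-2/\bar r}\sum_{k<q\wedge m}\beta(k)^{2/\bar r}. \tag{18}$$
The second part of (17) gives $A_2\le C\bar r(n/u)\sum_{k<q}w_k$. The first part gives $\sum_{k<q}w_k\le nut^2(1+\log n)$. Hence
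$$\mathbb E\|T\|_{\bar r}\le C\bar r^{3/2}(\log n)^{1/2}\,nt .$$
If $r=\infty$, note that $T=K_{b/2}*T$. Hölder's inequality then gives $\|T\|_\infty\le Cn^{1/\bar r}\|T\|_{\bar r}\le C\|T\|_{\bar r}$. Dividing by $m\ge n/(8J)$ completes the proof. $\square$

### 5.5. Proof of Theorem 2

• **Preliminaries.** Let $0<u\le1$ and $b_j=u^{s/a_j}$, so that $|b|=u$. A smooth function $f$ satisfies $\|\Delta_{j,h}^\ell f\|_r\le\min\{2^\ell\|f\|_r,\ |h|^\ell\|\partial_j^\ell f\|_r\}$. Hence
$$|f|_a\le2^\ell u^{-s}\max_j\big(\|f\|_r\vee b_j^\ell\|\partial_j^\ell f\|_r\big). \tag{19}$$
Fix a centred Gaussian density $p_0$ with large variance, so that
$$\|p_0\|_r\le1/2,\qquad \|p_0\|_\infty\le L/4,\qquad |p_0|_a\le L/4\ \text{ for all }a .$$
The last condition can be met by (19) with $u=1$. Put $c_1=\frac12\wedge\min_{[0,16]^d}p_0$.

• **Necessity of (A).** Let $t=\varphi_n(a,\beta)$, $u=t^{1/s}$ and $b_j=u^{s/a_j}$. Choose $k$ attaining the maximum in (8), so that (16) holds. Put
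$$q=k+1,\qquad v=\beta(k),\qquad w=c_1v,\qquad M=\lceil8(v\vee u)/u\rceil .$$
Then $8(v\vee u)\le Mu\le9(v\vee u)$. The cube $[0,16]^d$ contains $M$ disjoint boxes with sides $b_j$. Let $g_0$ be the uniform density on their union. Since $wg_0\le p_0$, the function $f=(p_0-wg_0)/(1-w)$ is a density.

Let $\chi$ be smooth and supported in $(0,1)^d$, with $\int\chi=0$ and $\|\chi\|_\infty=1$. Let $\chi_i$ be its affine image on the $i$-th box. For $\vartheta\in\{0,1\}^M$ and a small constant $c_2$, put
$$g_\vartheta=g_0\Big(1+\alpha\sum_i\vartheta_i\chi_i\Big),\qquad \alpha=c_2\,t\,(v\vee u)^{1-1/r}/v .$$
By (16), $\alpha\le c_2$, so $g_\vartheta$ is a density. Since $2w\le\beta(q-1)$, Proposition 2 gives sequences with profile $\beta$ and marginal densities
$$p_\vartheta=p_0+\frac{w\alpha}{Mu}\sum_i\vartheta_i\chi_i\le2p_0 .$$
The number $w\alpha(Mu)^{1/r-1}$ lies between $c_1c_2t/9$ and $c_1c_2t$. By (19), $p_\vartheta\in\mathcal N(a)$ when $c_2$ is small. If $\vartheta$ and $\vartheta'$ differ in at least $M/8$ coordinates, then $\|p_\vartheta-p_{\vartheta'}\|_r\ge c_2t/C$. Finally $\mathrm{KL}(g_\vartheta,g_0)\le\alpha^2$, so (16) gives
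$$\mathrm{KL}(P_{g_\vartheta},P_{g_0})\le\frac{4nw\alpha^2}q\le4c_1c_2^2\,\frac{v\vee u}u\le c_2^2M .$$
As $M\ge8$, we may apply the Varshamov–Gilbert bound and the multiple-hypothesis lower bound [Tsybakov, 2009, Lemma 2.9 and Theorem 2.5]. For small $c_2$, every estimator has error at least $c_2t/(2C)$ with probability above $1/2$ under one of these laws. Hence $\psi(a,\beta)\ge c_2t/(2C)$.

• **Necessity of (B).** Put $\varepsilon=\varepsilon_n(\beta')$, $t=\omega_n(a,\beta')$ and $u=\varepsilon\vee t^{1/s}$, where $s=s(a)$. If $s\ge1/r$, then $u=t^{1/s}$. If $s<1/r$, then $u=\varepsilon=t^r$. In both cases
$$\varepsilon u^{1/r-1}=t\le u^s .$$
Let $g$ be a fixed smooth density supported in $(0,1)^d$, rescaled to the box $\prod_j[0,u^{s/a_j}]$. For a small constant $c_3\le1/16$, put
$$w=c_3\varepsilon,\qquad f=\frac{p_0-wg}{1-w}.$$
Since $w\|g\|_\infty\le Cc_3$, the function $f$ is a density. By (19), $|wg|_a\le Cc_3$, so $f\in\mathcal N(a)$. Since $\|g\|_r\ge u^{1/r-1}\ge2\|p_0\|_r$,
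$$\|f-p_0\|_r\ge w\|g-p_0\|_r\ge c_3t/2 .$$

An independent sequence with density $f$ belongs to $\mathcal P(a,\beta)$. Apply Proposition 2 with $q=q_n(\beta')$. By (4), it gives a sequence with marginal $p_0$ and profile $\beta'$, which therefore belongs to $\mathcal P(a',\beta')$. The two samples are at TV distance at most $4c_3\le1/4$.

Suppose that $\psi(a,\beta)+\psi(a',\beta')<c_3t/2$. Then the events $\{\|\hat p-f\|_r\le\psi(a,\beta)\}$ and $\{\|\hat p-p_0\|_r\le\psi(a',\beta')\}$ are disjoint. Under the second law their probabilities are at least $1/2$ and $3/4$, which is impossible. This proves (i).

• **Sufficiency.** Note that $\psi\ge n^{-1/2}$ and $\|p\|_r\le1+L$. For bounded $n$ the zero estimator suffices, so assume that $n\ge4J$.

Call *levels* the powers of two in $[1/n,1]$. For a level $t$, put
$$\bar\varepsilon(t)=\sup\{\varepsilon_n(\beta'):\ (a',\beta')\in\mathcal I,\ \psi(a',\beta')\le t\},\qquad \eta(t)=8J\log(en)\,\bar\varepsilon(t),$$
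with $\sup\emptyset=0$. Run (6) with the norm $\|\cdot\|_{(t)}$, the set $\mathcal B_n$ and the allowance $\eta(t)$. Truncate the result pointwise to $[0,L]$, and call it $\hat p^{\,t}$.

Let $Z\in\mathcal P(a,\beta)$ with $(a,\beta)\in\mathcal I$. Theorem 1 holds for all levels on an event $\Omega$ of probability at least $1-1/n-512\beta(m)$. Take a level $t\ge\psi(a,\beta)$. We use three facts.

- We have $\bar\varepsilon(t)\ge\varepsilon_n(\beta)$. By (4), $\eta(t)\ge\varepsilon_m^*(\beta)$, so the last term of (7) vanishes.
- By (A), Proposition 3 applies. Let $b$ be its bandwidth.
- By (B), every $\beta'$ in the supremum has $\omega_n(a,\beta')\le t$. Hence $\bar\varepsilon(t)\le t^{\zeta(a)}$ and $\eta(t)\|K_b\|_{(t)}\le C(\log n)^2t$.

On $\Omega$, the error before truncation is therefore at most $C(\log n)^3t$ in the norm $\|\cdot\|_{(t)}$. If $r<\infty$, write this error as $f_1+f_2$, as in (5). After truncation it is bounded pointwise by $|f_1|+(L\wedge|f_2|)$, and
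$$\|L\wedge|f_2|\|_r^r\le L^{r-1}\|f_2\|_1\le C(\log n)^3t^r .$$
Thus, for every $r$ and with $\Lambda=C(\log n)^3$, we have on $\Omega$
$$\|\hat p^{\,t}-p\|_r\le\Lambda t\qquad\text{for all levels }t\ge\psi(a,\beta).$$

Let $\hat t$ be the smallest level such that $\|\hat p^{\,\hat t}-\hat p^{\,t}\|_r\le2\Lambda t$ for all levels $t\ge\hat t$. Let $\hat p=\hat p^{\,\hat t}$ if its norm is at most $2(1+L)$, and $\hat p=0$ otherwise. This replacement does not increase the error, and it ensures that $\|\hat p-p\|_r\le3(1+L)$. We may therefore assume that $\psi(a,\beta)\le1$.

Let $t^*$ be the smallest level with $t^*\ge\psi(a,\beta)$. On $\Omega$ we have $\hat t\le t^*$, so
$$\|\hat p-p\|_r\le3\Lambda t^*\le6\Lambda\psi(a,\beta).$$
Together with the bound on $\mathbb P(\Omega^c)$, this gives the bound in expectation.

It remains to check the probability $1/4$. If $\varepsilon_n(\beta)\le1/(16J)$, then $q_n\le m$ and $512\beta(m)\le32/J\le1/8$, so $\mathbb P(\Omega)\ge3/4$. Otherwise, (B) applied to a single pair gives $\psi(a,\beta)\ge\varepsilon_n(\beta)>1/(16J)$. The deterministic bound $3(1+L)$ is then sufficient. $\square$

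### 5.6. Proofs of the corollaries and of Proposition 4

• **Corollary 1.** Put $N=n/\tau$, and first let $\theta<\infty$. By (3), $\varepsilon_n\asymp N^{-\theta/(\theta+1)}$, so $\omega_n\asymp N^{-e_2(s)}$.

With $v=\beta_{\theta,\tau}(k)$, we have $(k+1)/n\le v^{-1/\theta}/N$, with equality up to a constant when $k+1\ge\tau$. Up to constants, the corresponding values of $v$ fill $[N^{-\theta},1]$. By (16), $\varphi_n$ has the order of the largest $t$ for which some $v\in[N^{-\theta},1]$ satisfies
$$v\ge t^\zeta,\qquad Nt^2u\le v^{1-1/\theta}(v\vee u)^{2/r-1},\qquad\text{where }u=t^{1/s}.$$
The right side of the second inequality is nondecreasing for $v\le u$, and equals $v^{2/r-1/\theta}$ for $v\ge u$. The best choice is thus $v=1$ if $\theta\ge r/2$, and $v=u\vee t^\zeta=u^{1\wedge rs}$ otherwise. Solving gives $t=N^{-e_1(s)}$. This choice is admissible, since $v^{-1/\theta}/N=t^2uv^{-2/r}\le1$.

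For $\theta=\infty$, we have $\varepsilon_n\asymp\log(eN)/N$. Only lags $k\le C\tau\log n$ matter in (8), and the lag $k+1\asymp\tau$ contributes the order $N^{-s/(2s+1)}$. The same formulas therefore hold up to logarithms.

In (10), it is best to take $\beta=\beta_{\theta,1}$ and $s(a')=s_+$. If $\beta'$ has $N=n^y$ with $0\le y\le1$, the exponent of $n$ in the ratio is
$$\min\{e_1(s),\ y\,e_1(s_+)\}-y\,e_2(s).$$
Its maximum is attained at $y=0$ or at $y=e_1(s)/e_1(s_+)$. This gives the formula for $\Pi_n$. The criterion follows because $e_2$ is nondecreasing. $\square$

• **Corollary 2.** Let $\beta'(k)=\sqrt{T/n}$ for $1\le k<\sqrt{Tn}$, and $\beta'(k)=0$ for larger $k$. Then $\sum_{k\ge1}\beta'(k)\le T$ and $\varepsilon_n(\beta')\ge\sqrt{T/n}$. Since $s\ge1/2$,
$$\omega_n(a,\beta')\ge(T/n)^{s/(2s+1)} .$$
Use the two sequences from the proof of (B). For large $T$ we have $\|f-p_0\|_2>(C_0+1)n^{-s/(2s+1)}$. Under the dependent law, $\hat p_n$ is within $C_0n^{-s/(2s+1)}$ of $f$ with probability at least $3/4-1/4$. $\square$

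• **Corollary 3.** The variance inequality of Viennet [1997], in the form of Proposition 1 of Comte et al. [2017], holds for any stationary sequence. In $\mathbb L^2$ it gives
$$\mu_b^2\le\frac{4\|K\|_2^2}{m|b|}\sum_{k<m}\beta(k). \tag{20}$$
Also $q_m\le C'(\log n)/\delta$, so $\varepsilon_m^*\le C'(\log n)^3/(n\delta)$. Since $\|K_b\|_2\le C\sqrt{n\delta}$ on $\mathcal B$, the first claim follows from (7).

The sequence $(X_{i\delta},\bar Y_{i\delta})$ is stationary with coefficients at most $\beta(k-1)$. The mean of its window estimators is within $\Delta\|\partial_yK_b\|_2=C\Delta(b_1b_2^3)^{-1/2}$ of $p_b$. The first step of Section 5.3 applies with this mean in place of $p_b$. So (14) holds with the enlarged penalty, and (15) concludes the proof. $\square$

• **Proposition 4.** In Case 1, (4) gives $\tau\ge q_n\beta(q_n-1)\ge n\varepsilon_n^2/2$. Take $\eta=8J\log(en)\sqrt{2\tau/n}$, which is at least $\varepsilon_m^*$. Then (7) and (20) give the result.

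In Case 2, put $q=\lceil\tau\log n\rceil$ and $\eta=(q/m)\log(en)$, which is again at least $\varepsilon_m^*$. The bandwidth that attains (11) has $u:=|b|\ge\tau(\log n)/n$, so $q/(nu)\le2$. Repeat the block argument of Section 5.4 in $\mathbb L^r$ with these values of $q$ and $u$. The coupling costs at most $2\|K_b\|_r/n$. Since $w_k\le\beta(k)^{2/r}\le e^{-2k/(r\tau)}$, (18) gives $A_1+A_2\le Cn\tau/u$. Hence
$$\mu_b+\eta\|K_b\|_r\le C(\log n)^3\big(\tau/(nu)\big)^{1/2},$$
and (7) applies. $\square$

### 5.7. Proof of Theorem 3

• **Two limit sequences.** Let $\gamma$ be the standard Gaussian density on $\mathbb R^2$. Let $\mathbb D$ be the centred disc of $\gamma$-mass $\varepsilon\le1/10$. Its radius $r_0$ is of order $\sqrt\varepsilon$. Put $\phi=(\mathbf 1_{\mathbb D}-\varepsilon)/\sqrt{\varepsilon(1-\varepsilon)}$, and fix $\lambda\in(0,1)$.

The *fast sequence* is i.i.d. with density $\gamma^\circ=\gamma\mathbf 1_{\mathbb D^c}/(1-\varepsilon)$. The *slow sequence* is the stationary Markov chain with marginal $\gamma$ and transition density
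$$\big(1+(1-\lambda)\phi(z)\phi(z')\big)\gamma(z').$$
At each step it draws from $\gamma$ with probability $\lambda$. Otherwise it draws from $\gamma$ conditioned on its current side of the circle. Its $k$-step transition has the same form with $(1-\lambda)^k$, so its mixing coefficients are $2\varepsilon(1-\varepsilon)(1-\lambda)^k$.

Conditionally on avoiding $\mathbb D$, the slow sample has the law of the fast one. The TV distance between the two samples is therefore at most $\varepsilon+n\lambda\varepsilon$.

We approximate both sequences by systems (1). Let $\mathcal R$ be the set of densities $\pi(z)=\exp(-\Phi(|z|^2/2))$, where $\Phi$ is smooth and $\Phi'=1$ outside a compact subset of $(0,\infty)$. For $\pi\in\mathcal R$, the field $F=\nabla\log\pi$ is Lipschitz. Let $\mathbb Q_{\pi,t}$ be the joint law, at times $0$ and $t$, of the stationary reversible diffusion with generator $\mathcal L=\partial_x^2+\partial_y^2+F\cdot\nabla$.

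**Lemma 1.** *For each of the two limit sequences there are $\pi_j\in\mathcal R$, with $\pi_j\le1$, and $t_j>0$ such that $\pi_j$ tends to its marginal density in $\mathbb L^r$, and $\mathbb Q_{\pi_j,t_j}$ tends in TV to the law of two consecutive terms.*

*Proof.* We take $\pi$ proportional to $(\alpha+\chi)\gamma$, where $0<\alpha\le1$ and $\chi$ is smooth and radial with values in $[0,1]$. Let $0=\lambda_0<\lambda_1\le\cdots$ be the eigenvalues of $-\mathcal L$, with eigenfunctions $\phi_k$ orthonormal in $\mathbb L^2(\pi)$. Let $\lambda_k^0$ be the eigenvalues for $\pi=\gamma$, among which each integer $j\ge0$ appears $j+1$ times.

The min–max principle gives $\lambda_k\ge\alpha\lambda_k^0/2$. The semigroup is therefore Hilbert–Schmidt, and $\mathbb Q_{\pi,t}$ has density $\sum_ke^{-\lambda_kt}\phi_k\otimes\phi_k$ with respect to $\pi\otimes\pi$.

For the fast sequence, take $\chi=0$ on $\mathbb D$ and $\chi=1$ outside a slightly larger disc. Then take $\alpha$ small and $t$ large.

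For the slow sequence, fix $h\le r_0/4$. Take $\chi=0$ when $||z|-r_0|\le h$ and $\chi=1$ when $||z|-r_0|\ge2h$, with $\chi$ monotone in $|z|$ in the two remaining rings. We let $\alpha\to0$. In the rest of this proof, constants may depend on $r_0,h,\lambda$, but not on $\alpha$.

A test function that passes from $0$ to $1$ inside the ring $\{\chi=0\}$ shows that $\lambda_1\le C\alpha$. Let $\mathsf E$ be conditional expectation under $\pi$ given $\mathbf 1_{\mathbb D}$. We claim that
$$\int(f-\mathsf Ef)^2\pi\le C\int|\nabla f|^2\pi. \tag{21}$$

We use a layer-cake argument, as in Dyda and Kassmann [2013]. For $0<y<1+\alpha$, the set $G_y=\mathbb D\cap\{\alpha+\chi>y\}$ is a disc with radius in $[r_0/2,r_0]$. Let $\bar f$ be the $\gamma$-mean of $f$ on $\{|z|<r_0/2\}$. The Poincaré inequality gives, uniformly in $y$,
$$\int_{G_y}(f-\bar f)^2\gamma\le C\int_{G_y}|\nabla f|^2\gamma .$$
Integrating in $y$ proves the part of (21) on $\mathbb D$. On $\mathbb D^c$, the corresponding sets are exteriors of discs with radii in $[r_0,3r_0/2]$. They also satisfy a uniform Poincaré inequality for $\gamma$: extend $f$ into the disc with control of its gradient, and apply the Gaussian Poincaré inequality on $\mathbb R^2$. The same integration, with $\bar f$ the mean on $\{|z|>3r_0/2\}$, completes the proof of (21).

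The operator $\mathsf E$ has rank two, so (21) gives $\lambda_2\ge1/C$. It also gives $\|\phi_1-\mathsf E\phi_1\|^2_{\mathbb L^2(\pi)}\le C\lambda_1\to0$. Hence, up to sign, $\phi_1$ is within $o(1)$ of the indicator of $\mathbb D$, centred and normalized under $\pi$.

Choose $t$ so that $e^{-\lambda_1t}=1-\lambda$. Then $\alpha t\ge1/C$, and
$$\sum_{k\ge2}e^{-2\lambda_kt}\le e^{-\lambda_2t}\sum_ke^{-\alpha t\lambda_k^0/2}\longrightarrow0 .$$
Finally let $h\to0$. Then $\pi\to\gamma$ in $\mathbb L^1\cap\mathbb L^r$ by dominated convergence, and the lemma follows. $\square$

The next lemma combines energy-dependent damping [Caughey, 1971] with classical averaging over the fast rotation.

**Lemma 2.** *Let $\pi\in\mathcal R$ and $t>0$, and let $\delta$ be a multiple of the period of the undamped oscillator $\ddot x=-x$. Consider (1) with*
$$D(x)=\frac{x^2}2,\qquad \sigma^2=\frac{4t}\delta,\qquad c(x,y)=\frac{\sigma^2}2\,\Phi'\Big(\frac{x^2+y^2}2\Big).$$
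*Then $\pi$ is stationary. As $\delta\to\infty$ along these multiples, the stationary law of $(Z_0,Z_1)$ tends to $\mathbb Q_{\pi,t}$ in TV.*

*Proof.* The coefficients are Lipschitz, and the generator is
$$(y\partial_x-x\partial_y)+\frac{\sigma^2}2\,\pi^{-1}\partial_y(\pi\,\partial_y).$$
Each of the two terms preserves the radial density $\pi$.

For $v\in[0,1]$, let $O_v$ be the rotation that undoes the undamped motion over time $\delta v$. Put $U^\delta_v=O_v(X_{\delta v},Y_{\delta v})^\top$ and $\mathbf e_v=O_v(0,1)^\top$. Then $(U_0^\delta,U_1^\delta)=(Z_0,Z_1)$, each $U_v^\delta$ has density $\pi$, and
$$dU_v^\delta=dM_v^\delta+2t\,\mathbf e_v\mathbf e_v^\top F(U_v^\delta)\,dv .$$
Here $M^\delta$ is a Gaussian martingale with covariance $4t\int_0^v\mathbf e\,\mathbf e^\top$, which tends to $2tvI$. So $M^\delta$ converges in law to $\sqrt{2t}\,B$, where $B$ is a planar Brownian motion.

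By Skorokhod's theorem, we may assume almost sure uniform convergence, with a common independent initial point $U_0$. Let $U$ solve $dU=\sqrt{2t}\,dB+tF(U)\,dv$. Then $(U_0,U_1)$ has law $\mathbb Q_{\pi,t}$. The Riemann–Lebesgue lemma gives $\int_0^v(2\mathbf e\,\mathbf e^\top-I)F(U)\to0$, uniformly in $v$. By Gronwall's lemma, $U^\delta\to U$ uniformly, almost surely.

To obtain convergence in TV, switch off the drift of both processes on $[1-h,1]$. By Girsanov's theorem, the Kullback divergence between each original law and its modification is at most $\frac{th}2\int|F|^2\pi$. By Pinsker's inequality, the TV distance is $O(\sqrt h)$, uniformly in $\delta$.

Given the path up to time $1-h$, the modified endpoint is Gaussian. Its mean $U_{1-h}^\delta$ tends to $U_{1-h}$, and its covariance tends to $2thI$. The modified joint laws therefore converge in TV. Let $\delta\to\infty$, and then $h\to0$. $\square$

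• **Conclusion.** Take $\varepsilon=n^{-1/5}$ in Case 1 and $\varepsilon=n^{-1/r}$ in Case 2. In both cases take $\lambda=1/(10n\varepsilon)$.

For a stationary Markov chain and fixed $n$, the law of the sample depends continuously in TV on the law of two consecutive terms. So do the coefficients $\beta(k)$ for $k<n$. Apply Lemma 1, and then Lemma 2 with the same large $\delta$ for both sequences. We obtain two systems satisfying (a), with the following properties:

- their samples are at TV distance at most $1/3$;
- their densities are within $1/n$ of $\gamma$ and $\gamma^\circ$, respectively, in $\mathbb L^r$;
- the slow system has $\tau_1\le2+20n\varepsilon^2$ and $\tau_2\le10n\varepsilon$;
- the fast system has $\tau_1\le\tau_2\le2$.

We have
$$\|\gamma-\gamma^\circ\|_r\ge\|\gamma\mathbf 1_{\mathbb D}\|_r\ge\varepsilon^{1/r}/C=n^{-\nu_2}/C .$$
For one of the two systems, the error of any estimator is at least half the distance between the densities with probability at least $(1-1/3)/2$. This proves (c).

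For (b), take dyadic bandwidths $b=(h,h)$ with $h\le(4\log n)^{-1/2}$. The Hausdorff–Young inequality gives
$$\|K_b*\gamma-\gamma\|_r\le Ce^{-1/(4h^2)}\le C/n .$$
For the slow system, choose $h\asymp(\log n)^{-1/2}$. The benchmark is then at most $C\varepsilon\sqrt{\log n}$ in Case 1, and at most $C\sqrt{\varepsilon\log n}$ in Case 2. Both bounds equal $Cn^{-\nu_1}\sqrt{\log n}$.

For the fast system, the function $\gamma\mathbf 1_{\mathbb D}$ is bounded, and its gradient is a measure of mass at most $C\sqrt\varepsilon$. Its bias is thus at most $Ch\sqrt\varepsilon$ in $\mathbb L^1$, and at most $C$ in $\mathbb L^\infty$. Hence
$$\mathcal O_r(\tau)\le C\Big((h\sqrt\varepsilon)^{1/r}+\frac1{h\sqrt n}\Big).$$
Choose $h\asymp n^{-3/10}$ in Case 1, and $h\asymp n^{1/(2r)-1/2}$ in Case 2. These bandwidths belong to $\mathcal B_n$ for large $n$, and the right side is at most $Cn^{-\nu_1}$. $\square$
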